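# Generalised Score Matching as a Limit of Minimum Probability Flow on Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Shetty, Mahajan and Seelamantula obtained generalised score matching (GSM) from minimum probability flow (MPF) on convex domains. Their theorem requires a $C^1$ positive-definite weight, and it passes to the limit in the objective under a domination hypothesis that is left unverified. We work on an arbitrary open set and show that the weights MPF produces are exactly the positive-semidefinite fields that are locally integrable together with their divergence. For each such weight and for general smooth energies, we construct neighbourhoods for which the MPF objective tends to the weighted Fisher divergence, up to a constant, with no domination or boundary condition. Our main result concerns exponential families: the GSM objective is a limit of finite MPF objectives if and only if GSM is Fisher consistent, and in that case the limit can always be dominated. The resulting MPF estimator is consistent however fast the neighbourhoods shrink.

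## 1 Introduction

Score matching [2] and minimum probability flow [7] both fit a density without evaluating its normalising constant. The first uses derivatives of the model at a data point. The second compares the value of the model there with its values at neighbouring points. When the support has a boundary, score matching is usually given a weight $D$ that cancels the boundary term [3–6].

Shetty, Mahajan and Seelamantula [1, Theorem 4.1] showed that such a weight emerges from MPF as the neighbourhoods shrink. Their result has three restrictions.

- The domain is convex.
- The weight is $C^1$ and positive definite, and neighbourhoods are constructed only for $C^2$ weights. This excludes the distance weights of [5, 6].
- The objective converges only if the rescaled MPF losses have an integrable majorant. This is assumed, and is not checked for any neighbourhoods.

The last restriction matters. In Section 6 we show that the neighbourhoods proposed in [1] for non-negative data can give an infinite objective on the gamma family. We also show that, for unweighted score matching on a truncated Gaussian, no neighbourhoods with a finite objective satisfy the hypothesis. So it remains to decide which GSM objectives really are limits of MPF.

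### 1.1 Contributions

We treat this question on every open subset of $\mathbb R^d$.

1. **The exact class of weights.** The limit theorem of [1] holds without convexity, smoothness or positive definiteness. A positive-semidefinite weight arises if and only if $D$ and $\nabla\cdot D$ are locally integrable (Theorem 4.1).

2. **Convergence without domination.** For each such weight and for general energies, explicit neighbourhoods make the MPF objective converge to the weighted Fisher divergence, up to a constant. No boundary condition is involved (Theorem 4.2).

3. **A necessary and sufficient condition.** For exponential families, the GSM objective is a limit of finite MPF objectives exactly when it is Fisher consistent. One family of neighbourhoods then satisfies the domination hypothesis for all true parameters at once (Theorem 5.1). Under second moments, the two estimators are asymptotically equivalent, with no relation required between scale and sample size (Corollary 5.1).

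The third result is the main one, and its proof uses convex duality and the extension of monotone maps. All proofs are in the appendices.

## 2 Notation

Throughout, $\Omega\subset\mathbb R^d$ is non-empty and open, and supports are closed relative to $\Omega$. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|v\|_D^2=v^\top Dv$, and $H_f$ and $J_v$ are the Hessian and the Jacobian. For two points $x,y$ we write $h=y-x$ and $\Delta f=f(y)-f(x)$.

A *weight* is a measurable field $D$ of symmetric positive-semidefinite matrices on $\Omega$. Its divergence $\nabla\cdot D$ is taken in the sense of distributions. We call $D$

- *$s$-admissible* if $D,\nabla\cdot D\in L^s_{\rm loc}(\Omega)$, and *admissible* if this holds for $s=1$;
- *regular* if $D$ and $\nabla\cdot D$ are continuous.

For admissible $D$ and a $C^1$ field $v$, we have $\nabla\cdot(Dv)=(\nabla\cdot D)^\top v+\operatorname{Tr}(DJ_v)$.

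A *connectivity function* is a symmetric measurable map $g:\Omega\times\Omega\to[0,\infty)$. Its moments are
$$m_1[g](x)=\int_\Omega g(y,x)\,h\,dy,\qquad M_2[g](x)=\int_\Omega g(y,x)\,hh^\top dy .$$
For open $V\subset\Omega$, let $\mathcal G(V)$ be the convex cone of continuous connectivity functions with compact support in $V\times V$. A sequence $(g_n)$ is read as a family indexed by $r\in(0,1]$, using the $n$th term when $1/(n+1)<r\le 1/n$.

The data density on $\Omega$ is $p$. The model is $p_\theta\propto e^{-E_\theta}$ with $E_\theta\in C^2(\Omega)$.

## 3 Background and Related Work

GSM aims to minimise the weighted Fisher divergence
$$\mathcal J_D(\theta)=\tfrac12\,\mathbb E_p\|\nabla\log p_\theta-\nabla\log p\|_D^2 .$$
It does so through the per-sample loss
$$S(x;\theta)=\tfrac12\|\nabla E_\theta(x)\|_{D(x)}^2-\nabla\cdot(D\nabla E_\theta)(x).$$
If integration by parts leaves no boundary term, then
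$$\mathbb E_p S(x;\theta)=\mathcal J_D(\theta)-\tfrac12\,\mathbb E_p\|\nabla\log p\|_D^2. \tag{1}$$
Sufficient conditions for (1) are given in [2–6] and in [1, Proposition 4.1]. Parry, Dawid and Lauritzen [10] analyse the boundary terms on an interval.

The passage from MPF to unweighted score matching on $\mathbb R^d$ is due to Sohl-Dickstein, Battaglino and DeWeese [7]. Analogues for conditional noise-contrastive estimation appear in [8, 9]. These papers also show that the objectives are Fisher consistent at a fixed scale, which is the idea behind the easy direction of Theorem 5.1. The weighted limit of [1] is the closest earlier result.

**Further related work.** Approximations of diffusions by reversible jump processes are studied in [11–13]. They concern processes or quadratic forms, whereas we need dominated convergence of the loss up to an arbitrary boundary.

Our duality argument borrows from mechanics, where positive-semidefinite stresses and webs of cables under tension are tested against monotone maps. See Bouchitté, Mattei, Milton and Seppecher [14], who also use a monotone extension, and [15, 16]. Aznagulov [17] applies this duality to reversible Markov chains. What we add is an approximation in $L^s$ norm, with both ends of every link in a prescribed open set, and through a statistic that need not be injective. We also use a one-sided form of the Lipschitz truncation of Acerbi and Fusco [18], and the classical completeness argument for exponential families [21].

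## 4 GSM Construction

For a family $(g_r)$ of connectivity functions, put
$$\mathcal I(x,\theta;r)=\int_\Omega g_r(y,x)e^{-\Delta E_\theta/2}dy,\qquad \mathcal C(x;r)=\int_\Omega g_r(y,x)\,dy,\qquad \Psi=4(\mathcal I-\mathcal C).$$
The MPF objective is $\mathbb E_p\mathcal I(x,\theta;r)$. The function $\Psi$ is the rescaled loss of [1], whose normalisation $q(r)$ we have absorbed into $g_r$.

Of the following conditions, the first three are taken from [1].

- **(A1)** There is $r_0>0$ such that, for each $\theta$, the functions $|\Psi(\cdot,\theta;r)|$, $r\le r_0$, have a common $p$-integrable majorant.
- **(A2)** On each compact $K\subset\Omega$, $\mathcal C(\cdot;r)$ is bounded for all small $r$.
- **(A3)** For each compact $K\subset\Omega$ there are $\delta_r(K)\to0$ such that $g_r(y,x)=0$ if $x\in K$ and $\|h\|>\delta_r(K)$.
- **(A4)** As $r\to0$, $M_2[g_r]\to D$ and $m_1[g_r]\to b$ for some $b$, almost everywhere and in $L^1$ on compact subsets of $\Omega$.

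We say that $(g_r)$ *generates* $D$ if (A2)–(A4) hold. It generates $D$ *uniformly* if, in addition, $D$ and $b$ are continuous and the convergence is uniform on compact sets.

**Theorem 4.1.** *Let $\Omega$ be any open set.*

*(a) If $(g_r)$ generates $D$, then $D$ is admissible and $\nabla\cdot D=2b$. Moreover, $\Psi(x,\theta;r)\to S(x;\theta)$ at every point where the moments converge to $D$ and $b$. If (A1) also holds, then*
$$\lim_{r\to0}\mathbb E_p\Psi(x,\theta;r)=\mathbb E_pS(x;\theta). \tag{2}$$

*(b) Every admissible weight is generated by a family in $\mathcal G(\Omega)$. A weight can be generated uniformly if and only if it is regular.*

Theorem 4.1 of [1] is the case of (a) in which $\Omega$ is convex and a $C^1$ positive-definite weight is generated uniformly. Part (b) shows that the class of weights cannot be enlarged. The next result dispenses with (A1).

**Theorem 4.2.** *Let $D$ be admissible and let $p\in C^1(\Omega)$ be positive. Let $\theta$ range over an open set $\Theta\subset\mathbb R^m$, with $\nabla E_\theta(x)$ and $H_{E_\theta}(x)$ continuous in $(x,\theta)$. Let $\varrho:\Omega\to(0,\infty)$ be locally Lipschitz, with $\{\varrho\ge a\}$ compact for each $a>0$. Then some family in $\mathcal G(\Omega)$ generates $D$ and has the following properties.*

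*(a) For every $\theta$ with $\mathbb E_p[\|\nabla\log p\|_D^2+\|\nabla E_\theta\|_D^2]<\infty$,*
$$\lim_{r\to0}\mathbb E_p\Psi(x,\theta;r)=\mathcal J_D(\theta)-\tfrac12\,\mathbb E_p\|\nabla\log p\|_D^2 .$$

*(b) If $\mathbb E_p[\,|S|+|\nabla\log\varrho^\top D\nabla E_\theta|\,]<\infty$ for every $\theta$, then (A1) holds.*

*The family depends on $p$ only through upper bounds on compact sets. If $D$ is regular and $\varrho\in C^1$, it is independent of $p$ and generates $D$ uniformly.*

**Remark 4.1.** A smooth $\varrho$ always exists: take $\sum_j2^{-j}\chi_j$ for a locally finite smooth partition of unity with compact supports. For this family, and under the moment condition in (a), the conclusion (2) holds exactly when (1) does. In particular, under the boundary conditions of [1], it holds without assuming (A1).

## 5 Analysis for the Exponential Family

Let
$$\log p_\theta(x)=\theta^\top t(x)+\beta(x)-\psi(\theta),$$
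where $t:\Omega\to\mathbb R^m$ and $\beta$ are $C^2$. Let $\Theta$ be a non-empty open set on which $\psi<\infty$. We write $\mathbb E_\theta$ for expectation under $p_\theta$, and use the energy $E_\theta=-\theta^\top t-\beta$ for all $\theta\in\mathbb R^m$. With $J=J_t$, define
$$\Gamma=JDJ^\top,\qquad \gamma_\ell=\nabla\cdot(D\nabla t_\ell)+\nabla t_\ell^\top D\nabla\beta\quad(1\le \ell\le m). \tag{3}$$

We subtract from each loss its value at $\theta=0$:
$$\bar S(x;\theta)=\tfrac12\theta^\top\Gamma(x)\theta+\gamma(x)^\top\theta,\qquad \bar\Psi(x,\theta;r)=4\,[\mathcal I(x,\theta;r)-\mathcal I(x,0;r)].$$
This changes no minimiser. When $\beta=0$, as in all the parametric experiments of [1], we have $\bar S=S$ and $\bar\Psi=\Psi$. We make one assumption.

- **(A5)** For some $s\in[1,\infty)$, $D$ is $s$-admissible and $\mathbb E_\theta[\|\Gamma\|^s+\|\gamma\|^s]<\infty$ for all $\theta\in\Theta$.

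For $s=1$, this says only that the GSM objective is defined.

**Theorem 5.1.** *Let $\Omega$ be any open set and assume (A5). The following are equivalent.*

*(a) (Fisher consistency.) Each $\theta^*\in\Theta$ minimises $\theta\mapsto\mathbb E_{\theta^*}\bar S(x;\theta)$ over $\Theta$.*

*(b) (No flux.) For all $\varphi\in C_c^\infty(\mathbb R^m)$ and all $\ell$,*
$$\int_\Omega\nabla\cdot\big(\varphi(t)\,e^\beta D\nabla t_\ell\big)\,dx=0 .$$

*(c) (MPF limit.) There is a family of connectivity functions such that, for all $\theta^*,\theta\in\Theta$, the objective $\mathbb E_{\theta^*}\mathcal I(x,\theta^*;r)$ is finite for small $r$ and*
$$\lim_{r\to0}\mathbb E_{\theta^*}\bar\Psi(x,\theta;r)=\mathbb E_{\theta^*}\bar S(x;\theta).$$

*(d) (Dominated MPF limit.) There is a family in $\mathcal G(\Omega)$ that generates $D$, uniformly if $D$ is regular, and satisfies*
$$\mathbb E_{\theta^*}\Big[\sup_{0<r\le1}\ \sup_{\|\theta\|\le R}|\bar\Psi(x,\theta;r)|^s\Big]<\infty\qquad\text{for all }\theta^*\in\Theta,\ R>0 .$$

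In [1], domination and the boundary condition are separate hypotheses. Theorem 5.1 shows that the first can be arranged exactly when a weak form of the second holds.

**Remark 5.1.** The family constructed for (d) only links points with $\|\Delta t\|\le 1/n$ at stage $n$. If $t$ contains the coordinates of $x$, the neighbourhoods therefore shrink uniformly up to the boundary.

**Remark 5.2.** Finiteness cannot be omitted from (c). If the MPF objective is allowed to be infinite, the displayed limit can be arranged for every weight satisfying (A5), including inconsistent ones (Appendix D).

The same family also controls the estimators. Let $\mathbb P_N$ denote the average over $N$ independent draws from $p_{\theta^*}$. The GSM estimator is $\hat\theta_N=-(\mathbb P_N\Gamma)^{-1}\mathbb P_N\gamma$.

**Corollary 5.1.** *Suppose the equivalent conditions hold and $\Gamma_0=\mathbb E_{\theta^*}\Gamma\succ0$. Use the family constructed for (d).*

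*(a) Almost surely, for large $N$ and small $r$, the objective $\mathbb P_N\mathcal I(\cdot,\theta;r)$ has a unique minimiser $\tilde\theta_{N,r}\in\mathbb R^m$. Moreover, $\tilde\theta_{N,r}\to\theta^*$ almost surely as $N\to\infty$ and $r\to0$, at any relative speed.*

*(b) If $s\ge2$, then $\sqrt N(\tilde\theta_{N,r_N}-\hat\theta_N)\to0$ in probability for every sequence $r_N\to0$. Consequently,*
$$\sqrt N(\tilde\theta_{N,r_N}-\theta^*)\xrightarrow{d}\mathcal N(0,\Gamma_0^{-1}\Sigma_0\Gamma_0^{-1}),\qquad \Sigma_0=\operatorname{Cov}_{\theta^*}(\Gamma\theta^*+\gamma).$$

Here the integral defining $\mathcal I$ is evaluated exactly. Estimating it from a fixed number of draws adds noise that grows as the scale shrinks [9].

## 6 Examples

**Distance weights.** Let $\Omega$ be any bounded open set and let $\varrho=\operatorname{dist}(\cdot,\partial\Omega)$. The weight $D=\varrho\,\mathbb I$ of [5] is admissible. Theorem 4.2(b) gives (A1) for general energies as soon as $\mathbb E_p[|S|+\|\nabla E_\theta\|]<\infty$.

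The weights of [6] have the form $D=\operatorname{diag}(f_j(\varrho_j))$, where $\varrho_j$ is the distance to $\partial\Omega$ along the $j$th axis. Take $f_j\in C^1[0,\infty)$ non-negative with $f_j(0)=0$. Such a weight can be discontinuous, for instance on an L-shaped domain. It is nevertheless $s$-admissible for every $s$, since $\varrho_j$ is 1-Lipschitz in $x_j$. If $t,\beta\in C^2(\mathbb R^d)$, integration along axis-parallel segments gives Theorem 5.1(b), and hence (d).

**The gamma and Dirichlet families.** For these families, preimages of compact sets under $t$ are compact. Thus $\varphi(t)$ has compact support in $\Omega$, and (b) holds for every weight satisfying (A5).

The neighbourhoods of [1, Proposition 4.3] need not work here. Take $\Omega=(0,\infty)$, $t=(\log x,-x)$, $\beta=0$ and $D=x^2$. The logarithmic barrier in [1] gives
$$g_r(y,x)\propto\frac{2}{x+y}\exp\Big(-\frac{2(y-x)^2}{r^2(x+y)^2}\Big)\mathbb 1\{|y-x|\le\varepsilon(r)\}.$$
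The exponential factor is at least $e^{-2/r^2}$. Let $\theta^*=(0,1)$ and $\theta=(2,1)$. Integrating over $\varepsilon/2<y<\varepsilon$ gives $\mathcal I(x,\theta;r)\ge c_r/x$ near $0$, with $c_r>0$. On the other hand, $\mathcal C(x;r)$ is $O(\log(1/x))$ near $0$ and bounded elsewhere. So $\mathbb E_{\theta^*}\Psi=+\infty$ for every $r$. Theorem 5.1 supplies a different family for which (A1) holds.

**A weight with no MPF limit.** Take Gaussians truncated to a bounded open set, with $D=\mathbb I$, $\beta=0$ and $t_1=x_1$. Choose $\varphi$ with $\varphi(t(x))=x_1$ on $\Omega$. For $\ell=1$, the integral in (b) is the volume of $\Omega$, so (c) fails.

**Cancelling fluxes.** Take $\Omega=(0,1)$, $D=1$, $\beta=0$ and $t=(\cos2\pi x,\sin2\pi x)$. When $\theta_2\ne0$, both the pointwise boundary condition of [1] and the condition of Theorem 4.2(b) fail. The fluxes at the two ends cancel, however, so Theorem 5.1(b) holds.

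## 7 Conclusions

The pointwise limit of MPF produces exactly the admissible weights, on every open set. For exponential families, the limit of the objective produces exactly the Fisher-consistent GSM objectives.

Two questions remain. Theorem 5.1 uses the completeness of exponential families, and for other models Theorem 4.2 gives only a sufficient condition for (A1). Also, the part of the family in Theorem 5.1(d) that lies near the boundary comes from a separation argument, and we have no general formula for it.

## Appendix A. Supporting Lemmas

Write $\Psi[g]$ and $\bar\Psi[g]$ for the losses built from a single connectivity function $g$. Write $S_W,\Gamma_W,\gamma_W$ for the quantities $S,\Gamma,\gamma$ built from a weight $W$.

In the setting of Section 5, put $d\mu=e^\beta dx$ and
$$\Gamma[g](x)=\int g(y,x)\,e^{\Delta\beta/2}\Delta t\,\Delta t^\top dy,\qquad \gamma[g](x)=2\int g(y,x)\,e^{\Delta\beta/2}\Delta t\,dy .$$
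The pairs $T[g]=(\Gamma[g],\gamma[g])$ and $T_W=(\Gamma_W,\gamma_W)$ are linear in $g$ and in $W$. For $\chi\in C^1(\Omega)$, formula (3) gives
$$T_{\chi W}=\chi T_W+(0,\;JW\nabla\chi). \tag{4}$$
If $\chi=\zeta(t)$, the last entry equals $\Gamma_W\nabla\zeta(t)$.

For bounded $B\subset\mathbb R^m$ and $\theta\in\Theta$, the ratio $p_\theta/e^\beta$ lies between two positive constants on $t^{-1}(B)$. In particular, $\mu(t^{-1}(B))<\infty$.

**Lemma A.1.** *Let $K\subset\Omega$ be compact and $x\in K$. Suppose $g(\cdot,x)$ is integrable and vanishes for $\|h\|>\epsilon$. Put $M=M_2[g](x)$ and $b=m_1[g](x)$. Then, as $\epsilon\to0$,*
$$\begin{aligned}
\Psi[g]&=\tfrac12\nabla E_\theta^\top M\nabla E_\theta-\operatorname{Tr}(MH_{E_\theta})-2b^\top\nabla E_\theta+o(1)\operatorname{Tr}M,\\
\Gamma[g]&=JMJ^\top+o(1)\operatorname{Tr}M,\\
\gamma_\ell[g]&=2b^\top\nabla t_\ell+\operatorname{Tr}(MH_{t_\ell})+\nabla t_\ell^\top M\nabla\beta+o(1)\operatorname{Tr}M.
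\end{aligned}$$
*The $o(1)$ terms are uniform in $x$ and $g$. Under the continuity assumption of Theorem 4.2, the first is also uniform for $\theta$ in compact sets.*

*Proof.* For small $\epsilon$, the closed $\epsilon$-neighbourhood of $K$ is a compact subset of $\Omega$. Taylor's theorem gives, with the stated uniformity,
$$\begin{aligned}
4(e^{-\Delta E_\theta/2}-1)&=-2\nabla E_\theta^\top h-h^\top H_{E_\theta}h+\tfrac12(\nabla E_\theta^\top h)^2+o(\|h\|^2),\\
e^{\Delta\beta/2}\Delta t\,\Delta t^\top&=Jhh^\top J^\top+o(\|h\|^2),\\
2e^{\Delta\beta/2}\Delta t_\ell&=2\nabla t_\ell^\top h+h^\top H_{t_\ell}h+(\nabla t_\ell^\top h)(\nabla\beta^\top h)+o(\|h\|^2).
\end{aligned}$$
Integrate against $g(y,x)\,dy$. ∎

**Lemma A.2 (Interior approximation).** *Let $1\le s<\infty$, and let $W$ be an $s$-admissible weight with compact support in an open set $V\subset\Omega$. There are a compact $K\subset V$ and $g^j\in\mathcal G(V)$, supported in $(K\times K)\cap\{\|h\|\le1/j\}$, such that*
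$$M_2[g^j]\to W,\qquad 2m_1[g^j]\to\nabla\cdot W\qquad\text{in }L^s.$$
*The convergence is uniform if $W$ is regular. In the same norm, $T[g^j]\to T_W$ in the setting of Section 5. Likewise, in the setting of Theorem 4.2, $\sup_{\theta\in\Theta'}|\Psi[g^j]-S_W|\to0$ for compact $\Theta'\subset\Theta$.*

*Proof.* The last two assertions follow from the convergence of moments and Lemma A.1.

Let $K\subset V$ be a compact neighbourhood of $\operatorname{supp}W$. For a narrow mollifier $\rho\ge0$, the field $\rho*W$ and its divergence are close to $W$ and $\nabla\cdot W$ in the required norm.

Fix $\rho$. Let $Q_i$ be the cubes of a grid of mesh $\lambda$ that meet $\operatorname{supp}W$, let $z_i$ be their centres, and put $G_i=\int_{Q_i}(W+\lambda\mathbb I)\succ0$. As $\lambda\to0$,
$$\sum_i\rho(\cdot-z_i)G_i\to\rho*W\quad\text{in }C^1 .$$
By linearity and a diagonal choice, it is enough to treat $W=aG$, where $0\le a\in C_c^\infty(\operatorname{int}K)$ and $G\succ0$ is constant.

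We use a midpoint construction, as in [1]. Let $\kappa$ be an even, continuous, compactly supported probability density with covariance $G$, and set
$$g(y,x)=\tau^{-d-2}\,a\Big(\frac{x+y}2\Big)\,\kappa\Big(\frac{y-x}\tau\Big).$$
For small $\tau$ this has the required support. Since $\int\kappa(z)z\,dz=0$,
$$M_2[g](x)=\int a(x+\tfrac\tau2z)\,\kappa(z)\,zz^\top dz,\qquad 2m_1[g](x)=\frac2\tau\int\big[a(x+\tfrac\tau2z)-a(x)\big]\kappa(z)\,z\,dz .$$
As $\tau\to0$, these converge uniformly to $aG$ and to $G\nabla a=\nabla\cdot(aG)$. ∎

Call an admissible weight $W$ *flux-free* if $T_W$ is $\mu$-integrable on $t^{-1}(B)$ for every ball $B$, and
$$\int_\Omega\big[\Gamma_W\nabla\varphi(t)+\varphi(t)\gamma_W\big]\,d\mu=0\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^m). \tag{5}$$
The $\ell$th component of the bracket, multiplied by $e^\beta$, is $\nabla\cdot(\varphi(t)e^\beta W\nabla t_\ell)$. So, under (A5), Theorem 5.1(b) says that $D$ is flux-free.

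**Lemma A.3.** *Every compactly supported admissible weight is flux-free. If $W$ is flux-free, then so is $\zeta(t)W$ for $0\le\zeta\in C_c^\infty(\mathbb R^m)$, and so is $(1-\chi)W$ for $\chi\in C_c^\infty(\Omega;[0,1])$.*

*Proof.* If a compactly supported field has an integrable divergence, that divergence integrates to zero. This is the first claim. By (4), the integrand of (5) for $\zeta(t)W$ and $\varphi$ equals the integrand for $W$ and $\zeta\varphi$. This is the second. The third follows from the first by linearity. ∎

We use the Debrunner–Flor theorem [19; 20, Lemma 1.7] in the following form. A set $\mathcal M\subset\mathbb R^m\times\mathbb R^m$ is *monotone* if $(v-v')^\top(z-z')\ge0$ for all $(z,v),(z',v')\in\mathcal M$. If $C$ is non-empty, compact and convex and $\mathcal M\subset\mathbb R^m\times C$ is monotone, then for each $z\in\mathbb R^m$ there is $v\in C$ such that $\mathcal M\cup\{(z,v)\}$ is monotone.

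**Lemma A.4 (Extension).** *Let $L>0$, and let $Z$ be a set of pairs $(z,u)$ with $\|z-z_0\|\le1$ and $\|u\|\le L$. Suppose any two of them satisfy*
$$(u-u')^\top(z-z')\le L\|z-z'\|^2. \tag{6}$$
*Then there is a Borel map $U:\mathbb R^m\to\mathbb R^m$ with $\|U(z)\|\le L(2+\|z-z_0\|)$ such that (6) holds on $Z\cup\operatorname{graph}U$.*

*Proof.* Let $C$ be the closed ball of radius $2L$ about $0$. The set
$$\{(z,\,L(z-z_0)-u):(z,u)\in Z\}$$
is a monotone subset of $\mathbb R^m\times C$. By Zorn's lemma it lies in a set $\mathcal M$ that is maximal among such subsets. Maximality makes $\mathcal M$ closed, and the Debrunner–Flor theorem makes all its fibres non-empty. As $C$ is compact, $\mathcal M$ has a Borel selection $v(z)$, for example the lexicographically least point of each fibre. Take $U(z)=L(z-z_0)-v(z)$. ∎

The next lemma is the core of the proof. It replaces compact support in Lemma A.2 by the absence of flux.

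**Lemma A.5 (Approximation up to the boundary).** *Let $B\subset\mathbb R^m$ be an open ball of radius at most $1$, and let $V\subset t^{-1}(B)$ be open. Let $1\le s<\infty$, and let $W$ be an $s$-admissible, flux-free weight with $\operatorname{supp}W\subset V$ and $T_W\in L^s(\mu)$. Then $T_W$ lies in the $L^s(\mu)$-closure of $\{T[g]:g\in\mathcal G(V)\}$.*

*Proof.* All these pairs vanish almost everywhere outside $V$, and $\mu(V)<\infty$. Let $s'$ be the conjugate exponent of $s$. For $(A,u)\in L^{s'}(V,\mu)$, with $A$ a symmetric matrix and $u$ a vector, write
$$\Lambda_{A,u}(\Gamma',\gamma')=\int_V\big[\operatorname{Tr}(A\Gamma')+u^\top\gamma'\big]\,d\mu .$$
The pairs $T[g]$ form a convex cone. By the Hahn–Banach theorem, it suffices to show that $\Lambda_{A,u}(T_W)\ge0$ whenever $\Lambda_{A,u}$ is non-negative on this cone.

*Step 1: a two-point inequality.* Exchanging $x$ and $y$ gives
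$$\Lambda_{A,u}(T[g])=\iint g(y,x)\,e^{(\beta(x)+\beta(y))/2}\Big[\tfrac12\Delta t^\top\big(A(x)+A(y)\big)\Delta t-\Delta u^\top\Delta t\Big]dx\,dy .$$
The bracket is symmetric and locally integrable. Hence $\Lambda_{A,u}$ is non-negative on the cone if and only if
$$\Delta u^\top\Delta t\le\tfrac12\Delta t^\top\big(A(x)+A(y)\big)\Delta t \tag{7}$$
for almost every $(x,y)\in V\times V$. In that case, averaging over products of small balls shows that (7) holds whenever $x$ and $y$ are Lebesgue points of $(A,u)$.

*Step 2: reduction to bounded $(A,u)$.* Let $F_L$ be the set of Lebesgue points at which $\|A\|+\|u\|\le L$. By (7), Lemma A.4 applies to $\{(t(x),u(x)):x\in F_L\}$, with $z_0$ the centre of $B$. Call the resulting map $U^L$, and define
$$(A_L,u_L)=\begin{cases}(A,u)&\text{on }F_L,\\ (3L\,\mathbb I,\;U^L\circ t)&\text{on }V\setminus F_L.\end{cases}$$

This bounded pair satisfies (7) for all $x,y\in V$. If both points lie in $F_L$, nothing has changed. Otherwise $\frac12(A_L(x)+A_L(y))\succeq L\,\mathbb I$, and (6) gives (7).

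As $L\to\infty$, $(A_L,u_L)\to(A,u)$ almost everywhere. Since $L<\|A\|+\|u\|$ almost everywhere outside $F_L$, we also have
$$\|A_L\|+\|u_L\|\le3(\sqrt m+1)(\|A\|+\|u\|).$$
Hölder's inequality and dominated convergence give $\Lambda_{A_L,u_L}(T_W)\to\Lambda_{A,u}(T_W)$. We may therefore assume that $\|A\|+\|u\|\le L$ on $V$.

*Step 3: smooth substitutes for $u$.* Apply Lemma A.4 to the pairs $(t(x),u(x))$ at all Lebesgue points, obtaining $U$. Let $U_\epsilon$ be its mollification at scale $\epsilon\le1$. Then $\|U_\epsilon\|\le4L$ on $B$. Inequality (6) survives mollification, so the symmetric part of $J_{U_\epsilon}$ is at most $L\,\mathbb I$. Since $\Gamma_W\succeq0$,
$$\operatorname{Tr}\big(\Gamma_WJ_{U_\epsilon}(t)\big)+U_\epsilon(t)^\top\gamma_W\le \Phi:=L\big(\operatorname{Tr}\Gamma_W+4\|\gamma_W\|\big)\in L^1(\mu). \tag{8}$$

We claim that, at every Lebesgue point $x$,
$$J(x)^\top U_\epsilon(t(x))\to J(x)^\top u(x)\qquad(\epsilon\to0). \tag{9}$$
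Let $v$ be a limit point of the bounded family $U_\epsilon(t(x))$. For a Lebesgue point $y$ and $\|z-t(x)\|\le\epsilon$, inequality (6) reads
$$(u(y)-U(z))^\top(t(y)-z)\le L\|t(y)-z\|^2 .$$
Replacing $t(y)-z$ by $\Delta t$ changes each side by $O(\epsilon)$. Average in $z$ against the mollifier and pass to the limit along the subsequence defining $v$. This gives
$$(u(y)-v)^\top\Delta t\le L\|\Delta t\|^2\qquad\text{for almost every }y\in V.$$

Now put $y=x+\tau\xi$, divide by $\tau>0$, and average over $\xi$ in the unit ball about an arbitrary $\xi_0\in\mathbb R^d$. As $\tau\to0$, $\Delta t/\tau\to J(x)\xi$ uniformly. Also $u(x+\tau\xi)\to u(x)$ in $L^1(d\xi)$, because $x$ is a Lebesgue point. The right side is $O(\tau)$. Thus
$$(u(x)-v)^\top J(x)\xi_0\le0\quad\text{for every }\xi_0,$$
so $J(x)^\top v=J(x)^\top u(x)$. This proves (9).

*Step 4: cutting the weight in two.* Let $\chi\in C_c^\infty(V;[0,1])$, and set
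$$I_\chi=\int u^\top JW\nabla\chi\,d\mu.$$
By Lemma A.2, $T_{\chi W}$ lies in the closed cone. Hence, by (4),
$$0\le\Lambda_{A,u}(T_{\chi W})=\Lambda_{A,u}(\chi T_W)+I_\chi. \tag{10}$$

By Lemma A.3, $(1-\chi)W$ is flux-free. In the $\ell$th component of (5), choose $\varphi$ equal on $B$ to the $\ell$th component of $U_\epsilon$. Summing over $\ell$ and using (4) and (8), we get
$$\int U_\epsilon(t)^\top JW\nabla\chi\,d\mu=\int(1-\chi)\Big[\operatorname{Tr}\big(\Gamma_WJ_{U_\epsilon}(t)\big)+U_\epsilon(t)^\top\gamma_W\Big]d\mu\le\int(1-\chi)\Phi\,d\mu .$$
By (9) and dominated convergence, the left side tends to $I_\chi$. Substituting in (10),
$$0\le\Lambda_{A,u}(\chi T_W)+\int_V(1-\chi)\Phi\,d\mu .$$
No derivative of $\chi$ remains. Letting $\chi\to1$ pointwise on $V$ gives $\Lambda_{A,u}(T_W)\ge0$. ∎

## Appendix B. Proof of Theorem 4.1

(a) We adapt the symmetrisation argument of [1]. Let $\varphi\in C_c^\infty(\Omega)$ have support $K_0$, and extend it by zero to $\mathbb R^d$. Let $K\subset\Omega$ be a compact neighbourhood of $K_0$. For small $r$, (A2) and (A3) justify Fubini's theorem, and symmetry gives
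$$2\int\varphi\,m_1[g_r]\,dx=-\iint g_r(y,x)\,\Delta\varphi\;h\,dy\,dx .$$

On all of $\mathbb R^d$ we have $|\Delta\varphi-\nabla\varphi(x)^\top h|\le C\|h\|^2$. This remainder vanishes unless $x$ or $y$ lies in $K_0$. In that case, $g_r(y,x)>0$ forces $\|h\|\le\delta_r(K_0)$, and so $x\in K$ for small $r$. Therefore
$$\Big\|2\int\varphi\,m_1[g_r]\,dx+\int M_2[g_r]\nabla\varphi\,dx\Big\|\le C\,\delta_r(K_0)\int_K\operatorname{Tr}M_2[g_r]\,dx\longrightarrow0 .$$
By (A4), $2\int\varphi b=-\int D\nabla\varphi$. Thus $\nabla\cdot D=2b\in L^1_{\rm loc}$. The limit $D$ is also locally integrable and positive semidefinite, so it is admissible.

Lemma A.1 with $K=\{x\}$ gives the pointwise limit. Under (A1), dominated convergence gives (2).

(b) Let $\varrho$ be as in Theorem 4.2; by Remark 4.1 we may take it smooth. Fix a smooth $\eta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The functions $\chi_n=\eta(n\varrho)$ have compact support, and they equal $1$ near any given compact set once $n$ is large.

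Apply Lemma A.2 to $W_n=\chi_nD$. Choose $g_n\in\mathcal G(\Omega)$, supported in $\{\|h\|\le1/n\}$, with
$$\|M_2[g_n]-W_n\|_{L^1}+\|2m_1[g_n]-\nabla\cdot W_n\|_{L^1}\le2^{-n}. \tag{11}$$
Conditions (A2) and (A3) are immediate. The errors are summable, so they also tend to zero almost everywhere, and (A4) holds.

If $D$ is regular, so is $W_n$, and we can require (11) in the supremum norm too. Conversely, a uniformly generated weight is regular by (a). ∎

## Appendix C. Proof of Theorem 4.2

Use the construction of Appendix B with the given $\varrho$. Each $\chi_n$ is Lipschitz, so $W_n$ is admissible. Let $\Theta_n$ be compact sets increasing to $\Theta$. By Lemma A.2, we may require in addition that
$$e_n=\sup_{\theta\in\Theta_n}|\Psi[g_n]-S_{W_n}|\qquad\text{satisfies}\qquad \mathbb E_pe_n\le2^{-n}.$$
This uses only a bound for $p$ on the compact set of that lemma. If $D$ is regular and $\varrho\in C^1$, we require $\sup e_n\le2^{-n}$ instead, which does not involve $p$.

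(a) The weight $W_n$ has compact support, so integration by parts gives
$$\mathbb E_pS_{W_n}=\mathbb E_p\Big[\chi_n\Big(\tfrac12\|\nabla E_\theta\|_D^2+\nabla\log p^\top D\nabla E_\theta\Big)\Big].$$
The expression in parentheses is integrable by the Cauchy–Schwarz inequality. It equals
$$\tfrac12\|\nabla E_\theta+\nabla\log p\|_D^2-\tfrac12\|\nabla\log p\|_D^2.$$
Dominated convergence and $\mathbb E_pe_n\to0$ give the claim.

(b) By the product rule,
$$S_{W_n}=\chi_nS-n\varrho\,\eta'(n\varrho)\,\nabla\log\varrho^\top D\nabla E_\theta,$$
and $|n\varrho\,\eta'(n\varrho)|\le2\sup|\eta'|$. Whenever $\theta\in\Theta_n$, it follows that
$$|\Psi[g_n]|\le|S|+2\sup|\eta'|\;|\nabla\log\varrho^\top D\nabla E_\theta|+\sum_je_j .$$
The right side is $p$-integrable. For each of the finitely many remaining $n$, $\Psi[g_n](\cdot,\theta)$ is bounded. ∎

## Appendix D. Proof of Theorem 5.1

**(a) ⇒ (b).** Since $\Theta$ is open, (a) gives $\mathbb E_\theta[\Gamma\theta+\gamma]=0$ on $\Theta$. In other words,
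$$F(w)=\int e^{w^\top t}(\Gamma w+\gamma)\,d\mu$$
vanishes on $\Theta$.

Fix a closed cube $Q\subset\Theta$ with centre $\theta$ and vertices $\theta_i$. For complex $w$ with $\operatorname{Re}w\in Q$, we have $|e^{w^\top t}|\le\sum_ie^{\theta_i^\top t}$. By (A5), $F$ is holomorphic on $\operatorname{int}Q+\mathrm i\mathbb R^m$. It vanishes at the real points of this tube, and hence on the whole tube.

For $\varphi\in C_c^\infty(\mathbb R^m)$, Fourier inversion of $\varphi(z)e^{-\theta^\top z}$ gives a Schwartz function $a$ with
$$\varphi(z)=\int a(\xi)\,e^{(\theta+\mathrm i\xi)^\top z}d\xi,\qquad\nabla\varphi(z)=\int a(\xi)\,(\theta+\mathrm i\xi)\,e^{(\theta+\mathrm i\xi)^\top z}d\xi .$$
By Fubini's theorem, the integral in (5) for $W=D$ equals $\int a(\xi)F(\theta+\mathrm i\xi)\,d\xi=0$.

**(b) ⇒ (d).** *Decomposition.* Fix $\zeta\in C_c^\infty(\mathbb R^m;[0,1])$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Put $\zeta_n=\zeta(\cdot/n)$ and $D_n=\zeta_n(t)D$. By (4), with $C$ independent of $n$,
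$$\|T_{D_n}\|\le C\|T_D\|,\qquad T_{D_n}\to T_D\ \text{ almost everywhere}. \tag{12}$$

Let $K_n\subset\operatorname{int}K_{n+1}$ be compact sets with union $\Omega$, and let $\chi_n\in C_c^\infty(\Omega;[0,1])$ equal $1$ near $K_n$. Cover $\operatorname{supp}\zeta_n$ by finitely many open balls $B_{n,j}$, $j\ge1$, of diameter $1/n$ and centred in that set. Write $\zeta_n=\sum_j\zeta_{n,j}$ with $0\le\zeta_{n,j}\in C_c^\infty(B_{n,j})$. Then $D_n=\sum_{j\ge0}W_{n,j}$, where $W_{n,j}$ is supported in the open set $V_{n,j}$:
$$\begin{aligned}
W_{n,0}&=\chi_nD_n,& V_{n,0}&=\{\|t\|<2n+1\},\\
W_{n,j}&=(1-\chi_n)\,\zeta_{n,j}(t)\,D,& V_{n,j}&=t^{-1}(B_{n,j})\setminus K_n\qquad(j\ge1).
\end{aligned}$$

*Approximation.* Lemma A.2 applies to $W_{n,0}$. For $j\ge1$, the weight $W_{n,j}$ is flux-free by Lemma A.3, and $T_{W_{n,j}}\in L^s(\mu)$ by (4) and (A5). So Lemma A.5 applies to it. Pieces with empty $V_{n,j}$ are zero and are discarded.

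Choose $g_{n,j}\in\mathcal G(V_{n,j})$ so that $g_n=\sum_{j\ge0}g_{n,j}$ satisfies
$$\|\mathcal E_n\|_{L^s(\mu)}\le e^{-n^2},\qquad\text{where }\mathcal E_n=T[g_n]-T_{D_n}.$$
By Lemma A.2 and the uniform continuity of $t$ on compact sets, we may also require two things of $g_{n,0}$:

- $\|h\|\le1/n$ and $\|\Delta t\|\le1/n$ on its support;
- it satisfies (11) for the weight $W_{n,0}$, also in the supremum norm if $D$ is regular.

For $x\in K_n$ we have $g_n(\cdot,x)=g_{n,0}(\cdot,x)$. Moreover, $W_{n,0}=D$ near any fixed compact set once $n$ is large. As in Appendix B, $(g_n)$ generates $D$, and does so uniformly if $D$ is regular.

*Domination.* The error $\mathcal E_n$ vanishes where $\|t\|\ge2n+1$. For every $\theta^*\in\Theta$, therefore,
$$\|\mathcal E_n\|_{L^s(p_{\theta^*})}\le\exp\Big(-n^2+\frac{(2n+1)\|\theta^*\|-\psi(\theta^*)}s\Big).$$
These bounds are summable in $n$. Together with (12), this yields
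$$\sup_n\|T[g_n]\|\in L^s(p_{\theta^*}),\qquad T[g_n]\to T_D\ \text{ almost everywhere}. \tag{13}$$

By construction, $\|\Delta t\|\le1/n$ on the support of $g_n$. The loss
$$\bar\Psi[g_n](x,\theta)=4\int g_n(y,x)\,e^{\Delta\beta/2}\big(e^{\theta^\top\Delta t/2}-1\big)\,dy$$
vanishes at $\theta=0$, and differentiation gives
$$\nabla_\theta\bar\Psi[g_n]\big|_{\theta=0}=\gamma[g_n],\qquad e^{-\|\theta\|/(2n)}\,\Gamma[g_n]\preceq\nabla_\theta^2\bar\Psi[g_n]\preceq e^{\|\theta\|/(2n)}\,\Gamma[g_n]. \tag{14}$$
For $\|\theta\|\le R$, it follows that
$$|\bar\Psi[g_n]|\le R\|\gamma[g_n]\|+\tfrac12R^2e^{R/2}\|\Gamma[g_n]\|.$$
With (13), this proves (d).

**(d) ⇒ (c).** For $g_r\in\mathcal G(\Omega)$, the function $\mathcal I(\cdot,\theta^*;r)$ is bounded. The limit follows from Theorem 4.1(a) and dominated convergence.

**(c) ⇒ (a).** By Tonelli's theorem and symmetry,
$$\mathbb E_{\theta^*}\mathcal I(x,\theta;r)=\iint g_r(y,x)\sqrt{p_{\theta^*}(x)p_{\theta^*}(y)}\;\cosh\!\Big(\tfrac12(\theta-\theta^*)^\top\Delta t\Big)\,dx\,dy .$$
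This is smallest at $\theta=\theta^*$, where it is finite for small $r$. Hence
$$\mathbb E_{\theta^*}\big[\bar\Psi(x,\theta;r)-\bar\Psi(x,\theta^*;r)\big]\ge0.$$
Letting $r\to0$ gives (a). ∎

**Proof of Remark 5.2.** Take a smooth partition of unity $(\chi_j)_{j\ge1}$ subordinate to a locally finite cover of $\Omega$ by relatively compact open sets $V_j$. Lemma A.2 gives $g_{n,j}\in\mathcal G(V_j)$ with $\|\Delta t\|\le1/n$ on its support and
$$\int\|T[g_{n,j}]-T_{\chi_jD}\|\,e^{n\|t\|}\,d\mu\le2^{-n-j}.$$
The locally finite sums $g_n=\sum_jg_{n,j}$ satisfy $T[g_n]\to T_D$ in $L^1(p_{\theta^*})$ for every $\theta^*\in\Theta$. By (14), the limit in (c) holds, whether or not $D$ is consistent. ∎

## Appendix E. Proof of Corollary 5.1

(a) Put $\omega_k=\sup_{n\ge k}\|T[g_n]-T_D\|$. By (13), $\mathbb E_{\theta^*}\omega_k\to0$. Apply the strong law to $T_D$ and to each $\omega_k$. Almost surely, for all $k$,
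$$\limsup_{N,n\to\infty}\|\mathbb P_NT[g_n]-\mathbb E_{\theta^*}T_D\|\le\mathbb E_{\theta^*}\omega_k ,$$
so this upper limit is zero.

The function $\mathbb P_N\bar\Psi[g_n]$ has the same minimisers as the empirical MPF objective. By (14), it is strictly convex for large $N$ and $n$, and its Hessian tends to $\Gamma_0$ locally uniformly. The function itself tends locally uniformly to $\mathbb E_{\theta^*}\bar S$.

This limit is a strictly convex quadratic, minimised at $\theta^*$ by Theorem 5.1(a). So on any fixed sphere about $\theta^*$, the empirical objective eventually exceeds its value at $\theta^*$. By convexity, its unique minimiser then lies inside that sphere.

(b) Let $Z_n=\nabla_\theta\bar\Psi[g_n](\cdot,\theta^*)$ and $Z=\Gamma\theta^*+\gamma$. By (13) and (14), $Z_n\to Z$ in $L^2(p_{\theta^*})$. By antisymmetry,
$$\mathbb E_{\theta^*}Z_n=2\iint g_n(y,x)\sqrt{p_{\theta^*}(x)p_{\theta^*}(y)}\;\Delta t\,dx\,dy=0,$$
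and hence also $\mathbb E_{\theta^*}Z=0$. Let $n=n_N\to\infty$ correspond to $r_N$. Then
$$\mathbb E\big\|\sqrt N\,\mathbb P_N(Z_{n}-Z)\big\|^2=\mathbb E_{\theta^*}\|Z_{n}-Z\|^2\to0 .$$

Let $\bar H_N$ be the average of the Hessian of $\mathbb P_N\bar\Psi[g_n]$ over the segment from $\theta^*$ to $\tilde\theta_{N,r_N}$. By the proof of (a), $\bar H_N\to\Gamma_0$ almost surely. With probability tending to one, the first-order conditions give
$$\sqrt N(\tilde\theta_{N,r_N}-\theta^*)=-\bar H_N^{-1}\sqrt N\,\mathbb P_NZ_{n},\qquad \sqrt N(\hat\theta_N-\theta^*)=-(\mathbb P_N\Gamma)^{-1}\sqrt N\,\mathbb P_NZ .$$
By the central limit theorem, $\sqrt N\,\mathbb P_NZ\xrightarrow{d}\mathcal N(0,\Sigma_0)$. Both right sides therefore equal $-\Gamma_0^{-1}\sqrt N\,\mathbb P_NZ+o_P(1)$, which proves the two assertions. ∎
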